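# Consistency of Portmanteau Tests in the Presence of Multiple Seasonality: An Arithmetic Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Ljung–Box and Monti tests for multi-seasonal ARMA models inspect a few multiples of each seasonal period. Their null distribution has been studied, but it is not known whether they detect every wrong model of this class. This paper shows that the answer depends on the greatest common divisors of the periods.

If the periods satisfy a condition that we call telescopic, the Ljung–Box test is consistent as soon as each component has as many lags as its residual order, and none of these lags can be omitted. With this number of lags the condition is also necessary in three settings: two periods; a short-term component with two seasonal components of order at least two; and any number of periods when the orders are large. We also show that the Monti test can be inconsistent where the Ljung–Box test is consistent, and that no fixed number of lags per component serves for all sets of periods.

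## 1 Introduction

A portmanteau test accepts a fitted model when the residuals show little correlation at a chosen set of lags. Such an acceptance is informative only if a wrong model must leave a trace at one of those lags.

Consider the stationary and invertible multi-seasonal ARMA (mSARMA) model

$$\prod_{i=1}^r\Phi_i(B^{S_i})\,Y_t=\prod_{i=1}^r\Theta_i(B^{S_i})\,\varepsilon_t ,\tag{1}$$

where $\varepsilon_t$ is Gaussian white noise, the periods $S_i$ are distinct positive integers, and $\Phi_i,\Theta_i$ have degrees $P_i,Q_i$. A short-term component is treated as a component of period 1. Such models are studied by Bisaglia and Lisi (2023) and, with time-varying parameters, by Fagerberg et al. (2026).

To check the fit, Grigoletto and Lisi (2026) take

$$\mathbf L=L_1\cup\dots\cup L_r,\qquad L_i=\{S_i,2S_i,\dots,m_iS_i\},$$

and define the generalized Ljung–Box (G-LB) and Monti (G-M) statistics

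$$Q_{LB}=n(n+2)\sum_{l\in\mathbf L}\frac{\hat\rho_l^2}{n-l},\qquad Q_M=n(n+2)\sum_{l\in\mathbf L}\frac{\hat\pi_l^2}{n-l}.$$

Here $\hat\rho_l$ and $\hat\pi_l$ are the residual autocorrelations and partial autocorrelations.

We ask the following question. *If the data follow a model of the form (1), and a wrong model of the same form is fitted, must the error be visible at a lag in $\mathbf L$?*

With one component the answer is yes, once the number of lags reaches the ARMA order of the residuals. With several components, the factors also create correlation at lags such as $kS_i+k'S_j$. This can fall on the lags of another component and cancel the correlation there. We obtain two main results:

1. an arithmetic condition on the periods rules out complete cancellation, with a bound that does not depend on the size of the periods;
2. when the condition fails, complete cancellation does occur, under the restrictions on the orders given in Corollary 2.

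Section 2 reviews earlier work. Section 3 states the results, Section 4 applies them to common seasonal designs, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Literature review

### 2.1 Portmanteau tests at selected lags

The tests of Box and Pierce (1970), Ljung and Box (1978) and Monti (1994) use consecutive lags. McLeod (1978) derived the distribution of the residual autocorrelations for a model with one seasonal period.

Grigoletto and Lisi (2026) extended this distribution to model (1). They examined power by simulation, suggested about five lags per component, and noted that the method applies in principle to any number of components. They did not study consistency.

Consistency against general alternatives can be obtained by letting the number of consecutive lags grow with $n$ (Hong, 1996). This gives up the small lag set that motivates the seasonal tests.

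### 2.2 Spectra determined by finitely many autocorrelations

The closest results concern covariance extension. Given admissible values of $\rho_1,\dots,\rho_d$ and an invertible moving average polynomial of degree at most $d$, there is exactly one matching stationary autoregressive polynomial of degree at most $d$. Existence is due to Georgiou (1987) and uniqueness to Byrnes et al. (1995). In particular, an ARMA$(d,d)$ process with $\rho_1=\dots=\rho_d=0$ is white noise.

Georgiou and Lindquist (2003) prove uniqueness in the presence of a known weight function. Identity (A.1) below is an elementary instance of that principle. In our problem the weight is the product of the other seasonal factors, which are unknown too. We know of no earlier criterion or counterexample for this situation.

## 3 Blind spots of the generalized portmanteau tests

Integrals are taken with respect to $d\omega/2\pi$ on $[-\pi,\pi]$, and $\gamma_l(f)=\int f(\omega)\cos l\omega$.

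A function has *order at most $d$* if it equals $N/D$, where $N$ and $D$ are cosine polynomials of degree at most $d$ and $D>0$. The positive functions of this kind are the spectral densities of stationary invertible ARMA$(p,q)$ processes with $\max(p,q)\le d$. For positive integers $\mathbf d=(d_1,\dots,d_r)$, let $\mathcal G(\mathbf d)$ be the class of spectral densities

$$g(\omega)=\prod_{i=1}^r g_i(S_i\omega),\qquad g_i=N_i/D_i>0\ \text{ of order at most } d_i .$$

If the true orders in (1) are $(P_i^0,Q_i^0)$ and the fitted orders are $(P_i,Q_i)$, then at any admissible parameter value the residual spectrum belongs to $\mathcal G(\mathbf d)$, with

$$d_i=\max(P_i^0+Q_i,\;Q_i^0+P_i).\tag{2}$$

Write $\rho_l=\gamma_l(g)/\gamma_0(g)$, and let $\pi_l$ be the corresponding partial autocorrelations. A *blind spot* of G-LB is a non-constant $g\in\mathcal G(\mathbf d)$ with $\rho_l=0$ for all $l\in\mathbf L$. A blind spot of G-M is defined in the same way with $\pi_l$.

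For a set $J$ of indices, put $S_J=\gcd\{S_j:j\in J\}$. The periods are *telescopic* for $\mathbf d$ if they can be numbered so that

$$\frac{S_{\{i+1,\dots,r\}}}{S_{\{i,\dots,r\}}}>d_i\qquad(i=1,\dots,r-1).\tag{3}$$

Equivalently, none of $S_i,2S_i,\dots,d_iS_i$ is an integer combination of the later periods. The name is borrowed from numerical semigroups, where the same chain of divisors appears in a different condition (Kirfel and Pellikaan, 1995). The periods are *nested* if, in addition, each $S_i$ divides $S_{i+1}$.

**Theorem 1.** *Suppose that the periods are telescopic and $m_i\ge d_i$ for all $i$. Then G-LB has no blind spot. More precisely, if $K^{-1}\le N_i,D_i\le K$ for all $i$, then*

$$\sup_\omega\left|\frac{g(\omega)}{\gamma_0(g)}-1\right|\le C\max_{l\in\mathbf L}|\rho_l|,\tag{4}$$

*where $C$ depends only on $K$ and $\mathbf d$. If the periods are nested, G-M has no blind spot either.*

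None of these lags can be omitted. If $l=kS_i$ with $k\le d_i$ is not tested, then $1+\frac12\cos l\omega$ is a blind spot of G-LB.

**Corollary 1.** *Let the data follow (1). Let the parameter estimate lie in a compact set of stationary and invertible values, none of which gives the true autocorrelation function. If the periods are telescopic for the orders (2) and $m_i\ge d_i$ for all $i$, then $\liminf Q_{LB}/n>0$ almost surely. If the periods are nested, the same holds for $Q_M$.*

### 3.1 Necessity of the telescopic condition

**Theorem 2.** *Let $m_i=d_i$ for all $i$, and suppose that one of the following holds:*

*(a) two of the sets $L_i$ intersect;*

*(b) there are three periods such that $S_a$ divides $S_b$ and $S_c$, $\gcd(S_b,S_c)\le d_aS_a$, and $d_b,d_c\ge2$;*

*(c) the periods are not telescopic, and every $d_i$ is at least the $(9r)$-th prime.*

*Then each of the two tests has blind spots, and these can be taken arbitrarily close to 1 in the uniform norm.*

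Case (a) comes from a count of dimensions. Cases (b) and (c) include designs with disjoint $L_i$, where the linearization at white noise shows no loss of information. There the blind spots are built from narrow spectral peaks or troughs of different factors that meet at common frequencies.

Suppose that a Gaussian series whose spectrum is a blind spot is tested for whiteness. By Bartlett's formula and the delta method, the tested correlations, multiplied by $\sqrt n$, have a centred normal limit. Its covariance matrix tends to the identity as $g\to1$. The test is therefore inconsistent, and its limiting power can be arbitrarily close to its level.

**Corollary 2.** *Let $m_i=d_i$ for all $i$. In each of the following settings, G-LB has no blind spot if and only if the periods are telescopic:*

*(i) two periods, with arbitrary orders;*

*(ii) a short-term component of any order and two seasonal components with $d_i\ge2$;*

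*(iii) any number $r$ of periods, with every $d_i$ at least the $(9r)$-th prime.*

Indeed, two periods fail to be telescopic exactly when their least common multiple lies in both lag sets. In setting (ii), give the short-term component the index 0. It must come first in (3), so the criterion is

$$\gcd(S_1,S_2)>d_0\quad\text{and}\quad L_1\cap L_2=\emptyset .$$

The two ways in which this can fail are cases (b) and (a). Setting (iii) is case (c).

### 3.2 Longer lag sets and the Monti test

For G-LB, adding lags eventually removes the blind spots. The number required cannot be bounded in terms of the largest order alone.

**Theorem 3.** *(a) For arbitrary periods, G-LB has no blind spot if $m_i\ge\sum_j d_jS_j/\gcd(S_i,S_j)$ for all $i$.*

*(b) For every $m\ge2$ there is a finite set of periods for which both tests have blind spots when all $d_i=2$ and all $m_i=m$.*

The two tests agree to first order near white noise. Even so, they do not have the same consistency properties.

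**Theorem 4.** *For the periods $(5,8)$ with $m_i=d_i=3$, G-M has a blind spot, whereas G-LB has none.*

## 4 An application to common seasonal designs

Table 1 applies the results to periods that occur in Grigoletto and Lisi (2026).

| Periods | $\mathbf m=\mathbf d$ | G-LB | G-M | Theorem |
|---|---|---|---|---|
| 4, 7 | 5, 5 | no | not settled | 1 |
| 4, 12 | 2, 5 | no | no | 1 |
| 4, 12 | 5, 5 | yes | yes | 2(a) |
| 1, 4, 7 | 1, 2, 2 or 3, 5, 5 | yes | yes | 2(b) |
| 1, 24, 168 | 8, 5, 5 | no | no | 1 |
| 1, 24, 168, 8760 | 8, 5, 5, 5 | yes | yes | 2(b) |

*Table 1. Existence of blind spots.*

The fifth row is the design of their road traffic application. There the differenced series is fitted with a short-term ARMA$(1,2)$ factor and two seasonal MA$(1)$ factors. By Corollary 1, both tests are consistent against every alternative of the form (1) with these periods, short-term orders up to $(6,7)$, and seasonal orders up to $(4,5)$.

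The last row shows that blind spots appear when the annual period is added. The reason is that $\gcd(168,8760)=24$ is one of the tested daily lags.

## 5 Concluding remarks

Whether a few multiples of each period suffice to check an mSARMA model is an arithmetic question. For nested periods, such as the hour, the day and the week with the lags of Section 4, the classical count of lags holds component by component. For a short-term component with two coprime seasonal periods, it already fails at orders $(1,2,2)$.

The blind spots constructed here are weak departures from white noise. They establish inconsistency, but not a large loss of power against the alternatives usually simulated.

Three questions remain open. The first is the necessity of (3) at small orders outside the cases of Theorem 2. The second is the exact criterion for G-M when the periods are telescopic but not nested. The third is the least sufficient number of lags when (3) fails.

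## References

Birch, M. W. (1963). Maximum likelihood in three-way contingency tables. *J. R. Stat. Soc. B*, 25, 220–233.

Bisaglia, L. and Lisi, F. (2023). SARIMA models with multiple seasonality. University of Padua research archive, 11577/3509092.

Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. *J. Amer. Statist. Assoc.*, 65, 1509–1526.

Byrnes, C. I., Lindquist, A., Gusev, S. V. and Matveev, A. S. (1995). A complete parameterization of all positive rational extensions of a covariance sequence. *IEEE Trans. Automat. Control*, 40, 1841–1857.

Fagerberg, G., Villani, M. and Kohn, R. (2026). Time-varying multi-seasonal ARMA models. arXiv:2608.11481.

Georgiou, T. T. (1987). Realization of power spectra from partial covariance sequences. *IEEE Trans. Acoust. Speech Signal Process.*, 35, 438–449.

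Georgiou, T. T. and Lindquist, A. (2003). Kullback–Leibler approximation of spectral density functions. *IEEE Trans. Inform. Theory*, 49, 2910–2917.

Grigoletto, M. and Lisi, F. (2026). Portmanteau goodness-of-fit tests in the presence of simple, mixed, and multiple seasonal autocorrelation. arXiv:2609.32381.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 13–20.

Hong, Y. (1996). Consistent testing for serial correlation of unknown form. *Econometrica*, 64, 837–864.

Kirfel, C. and Pellikaan, R. (1995). The minimum distance of codes in an array coming from telescopic semigroups. *IEEE Trans. Inform. Theory*, 41, 1720–1732.

Ljung, G. M. and Box, G. E. P. (1978). On a measure of lack of fit in time series models. *Biometrika*, 65, 297–303.

McLeod, A. I. (1978). On the distribution of residual autocorrelations in Box–Jenkins models. *J. R. Stat. Soc. B*, 40, 296–302.

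Monti, A. C. (1994). A proposal for a residual autocorrelation test in linear models. *Biometrika*, 81, 776–780.

Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

## Appendix A: Absence of blind spots

We use two standard properties of partial autocorrelations.

First, if $g$ is a function of $S\omega$, the process splits into $S$ uncorrelated subseries. Hence $\pi_l=0$ unless $S\mid l$, and $\pi_{kS}$ is the $k$-th partial autocorrelation of a subseries.

Second, by the Durbin–Levinson recursion, $\pi_1,\dots,\pi_d$ all vanish if and only if $\rho_1,\dots,\rho_d$ do. The same recursion gives, near white noise,

$$\pi_l=\rho_l-\sum_{0<j<l}\rho_j\rho_{l-j}+O\big(\max_{1\le j\le l}|\rho_j|^3\big).\tag{A.0}$$

**Proof of Theorem 1.** Number the periods as in (3), and put

$$G(\omega)=\prod_{j>1}g_j(S_j\omega),\qquad c=\gamma_0(g)/\gamma_0(G),\qquad u=N_1-cD_1,$$

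with $G=1$ if $r=1$. By (3), $\gamma_{kS_1}(G)=0$ for $1\le k\le d_1$. Also $\gamma_0(g-cG)=0$, and $u$ has degree at most $d_1$. Therefore

$$\int\frac{u(S_1\omega)^2}{D_1(S_1\omega)}\,G(\omega)=\int(g-cG)(\omega)\,u(S_1\omega)=2\sum_{k=1}^{d_1}\gamma_k(u)\,\gamma_{kS_1}(g).\tag{A.1}$$

Let $\varrho=\max_{l\in\mathbf L}|\rho_l|$, and let $C$ denote constants depending only on $K$ and $\mathbf d$. Identity (A.1) gives $\|u\|_2^2\le C\varrho\|u\|_2$. Since the degree of $u$ is bounded, $\|u\|_\infty\le C\varrho$, and so

$$\|g/\gamma_0(g)-G/\gamma_0(G)\|_\infty\le C\varrho .$$

In particular, the autocorrelations of $G$ on $L_2\cup\dots\cup L_r$ are at most $C\varrho$ in absolute value. Induction on $r$ proves (4). Every $g\in\mathcal G(\mathbf d)$ satisfies the hypothesis for some $K$, so G-LB has no blind spot.

If the periods are nested, $g$ is a function of $S_1\omega$. The equations $\pi_{kS_1}=0$ for $k\le d_1$ then give $\rho_{kS_1}=0$ for $k\le d_1$. By (A.1), $g_1$ is constant. The same argument now applies to $g_2$, and so on. ∎

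**Proof of Corollary 1.** On the compact parameter set, the coefficients of the residual filters decay at a uniform geometric rate. By the ergodic theorem, the sample residual autocovariances therefore converge to their population values almost surely, uniformly in the parameter.

The function $\sum_{l\in\mathbf L}\rho_l^2$ is continuous in the parameter and positive by Theorem 1, so its minimum is positive. In the nested case the same holds for $\sum_{l\in\mathbf L}\pi_l^2$. ∎

**Proof of Theorem 3(a).** Suppose that $\rho_l=0$ on $\mathbf L$, and fix $i$. The average of $g$ over the shifts by multiples of $2\pi/S_i$ has the form $h(S_i\omega)$, with $\gamma_k(h)=\gamma_{kS_i}(g)$. Put $n_j=S_i/\gcd(S_i,S_j)$ and

$$\tilde D(\omega)=\prod_j\prod_{a=0}^{n_j-1}D_j(S_j\omega+2\pi a/n_j).$$

This function is positive and invariant under the shifts. Both $\tilde D$ and $\tilde Dg$ are cosine polynomials of degree at most $\sum_jd_jS_jn_j\le m_iS_i$. Hence $h$ has order at most $m_i$. By Theorem 1 with $r=1$, it equals the constant $c=\gamma_0(g)$.

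We finish with the usual uniqueness argument for log-linear models with given margins (cf. Birch, 1963). For every $i$ we have $\int(g-c)\log g_i(S_i\omega)=0$. Summing over $i$ gives $\int(g-c)(\log g-\log c)=0$, and so $g=c$. ∎

## Appendix B: Construction of blind spots

Let $P_\lambda(\omega)=1+2\sum_{k\ge1}\lambda^k\cos k\omega$, which has order one for $0<\lambda<1$. The order of a sum is at most the sum of the orders.

### B.1 Overlapping lags

**Lemma A.** *Suppose that $|\mathbf L|<\sum_id_i$, and that each $l\in\mathbf L$ can be assigned its own pair $(i,a)$ with $S_i\mid l$ and $1\le a\le d_i$. Then both tests have blind spots arbitrarily close to 1.*

*Proof.* Take $g_i=1+\sum_{a\le d_i}y_{ia}(P_{\lambda_{ia}}-1)$. At $y=0$, the maps $y\mapsto(\rho_l)_{l\in\mathbf L}$ and $y\mapsto(\pi_l)_{l\in\mathbf L}$ both have the Jacobian matrix $\big(1_{S_i\mid l}\,\lambda_{ia}^{l/S_i}\big)$.

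In the minor formed by the assigned columns, different nonzero terms are different monomials in the $\lambda_{ia}$, and there is at least one such term. We may therefore choose $\lambda_{ia}\in(0,1)$ so that the minor is nonzero and the numbers $\lambda_{ia}^{1/S_i}$ are distinct.

For either map, the implicit function theorem gives a curve of zeros $y=tv+O(t^2)$ with $v\neq0$. Put $T=\prod_iS_i$. Along the curve,

$$\gamma_{kT}(g)=t\sum_{i,a}v_{ia}\lambda_{ia}^{kT/S_i}+O(t^2).$$

The sum is nonzero for some $k\ge1$, so $g$ is not constant for small $t\ne0$. ∎

**Proof of Theorem 2(a).** For each $l\in\mathbf L$, choose one representation $l=aS_i$ with $a\le d_i$, and assign to it the pair $(i,a)$. Since two lag sets intersect, $|\mathbf L|<\sum_i d_i$, and Lemma A applies. ∎

**Proof of Theorem 3(b).** We take as periods a multiplicative Følner set. Let $s$ be the number of primes up to $m$, and put $c=\lfloor\log_2m\rfloor$. Let $\mathcal S$ consist of the products of these primes with all exponents below $2cs$. Define $\mathcal S^+$ likewise, with exponents below $2cs+c$. With $\mathcal S$ as the set of periods,

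$$\mathbf L\subset\mathcal S^+,\qquad|\mathcal S^+|=\Big(1+\frac1{2s}\Big)^s|\mathcal S|<2|\mathcal S| .$$

For $T\subset\mathbf L$, let $T'$ be the set of divisors of elements of $T$. Harris's (1960) inequality says that two decreasing subsets of a finite product of chains are non-negatively correlated under the uniform measure. Hence

$$2|T'\cap\mathcal S|\ge2|T'|\,|\mathcal S|/|\mathcal S^+|\ge|T| .$$

The left side counts the pairs $(i,a)$ available to the lags in $T$. Hall's marriage theorem now gives the assignment required by Lemma A. ∎

### B.2 Narrow peaks

In this subsection and the next, $\mathbf m=\mathbf d$. By Theorem 2(a), we may assume that the $L_i$ are disjoint. Number the periods so that $d_1S_1<\dots<d_rS_r$. Disjointness then gives

$$l\in L_i,\quad S_j\mid l,\quad j\ne i\qquad\Longrightarrow\qquad l>d_jS_j\ \text{ and }\ j<i.\tag{B.1}$$

Call a function $w$ *adjustable with order $n$* for component $j$ if it belongs to a family $w(\sigma)$ with the following properties:

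- $\sigma$ ranges over an open subset of $\mathbb R^{d_j}$, and $\sigma\mapsto w(\sigma)$ is continuous in the uniform norm;
- $w(\sigma)$ has order at most $n$;
- $\gamma_k(w(\sigma))=\sigma_k$ for $1\le k\le d_j$.

We identify a sequence $\sigma$ with the series $\sum_{k\ge1}\sigma_kz^k$. We write $[z^k]$ for a coefficient and $T_n$ for truncation after degree $n$. A real polynomial is *stable* if it has no zero in the closed unit disc. For a fixed stable $W$ of degree at most $d_j$, the functions

$$w(\sigma)=2\,\mathrm{Re}\,\frac{T_{d_j}(W\sigma)}{W}(e^{\mathrm i\omega})\tag{B.2}$$

are adjustable with order $d_j$.

**Lemma B.** *Let $p_j^\epsilon$ have order at most $q_j$, with $|p_j^\epsilon|\le\frac12$ and $\int|p_j^\epsilon|=O(\epsilon)$. Put $g^\epsilon(\omega)=\prod_j\{1+p_j^\epsilon(S_j\omega)\}$, and suppose that $\gamma_l(g^\epsilon)/\epsilon\to\mu(l)$ for $l\in\mathbf L$ as $\epsilon\to0$. Suppose also that there are functions $w_j$, adjustable with order $d_j-q_j$, such that*

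$$\mu(l)+\sum_{j:\,S_j\mid l}\gamma_{l/S_j}(w_j)=0\qquad(l\in\mathbf L).\tag{B.3}$$

*Then, for small $\epsilon$, there is $g\in\mathcal G(\mathbf d)$ with $\|g-g^\epsilon\|_\infty=O(\epsilon)$ and $\rho_l=0$ on $\mathbf L$. The same holds with $\pi_l$ in place of $\rho_l$.*

*Proof.* Replace each $w_j$ by $w_j(\sigma^j)$, and let $\xi\in\mathbb R^{\mathbf L}$ be the resulting left side of (B.3). By (B.1), the block of $\xi$ on $L_i$ equals $\sigma^i$ plus a continuous function of $\sigma^1,\dots,\sigma^{i-1}$. We can thus solve for the $\sigma^j$ as continuous functions of $\xi$ on a small closed ball around 0.

Take $g_j=1+p_j^\epsilon+\epsilon w_j(\sigma^j)$. This has order at most $d_j$ and is positive for small $\epsilon$. Uniformly on the ball,

$$\int|g-1|=O(\epsilon),\qquad\int\Big|g-g^\epsilon-\epsilon\sum_jw_j(\sigma^j)(S_j\omega)\Big|=O(\epsilon^2).$$

Hence $\rho_l/\epsilon\to\xi_l$ uniformly and, by (A.0), also $\pi_l/\epsilon\to\xi_l$. By Brouwer's theorem, each of the two maps has a zero in the ball when $\epsilon$ is small. ∎

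The peaks will be shifts of $\phi_\epsilon=\epsilon P_{1-\epsilon}$. On $[-\pi,\pi]$,

$$0<\phi_\epsilon(\omega)\le\frac{C\epsilon^2}{\epsilon^2+\omega^2},\qquad\phi_\epsilon(\epsilon x)\to\frac2{1+x^2}.$$

The common peaks of the functions $\phi_\epsilon(S_j(\omega-\theta))$, $j\in J$, are the points $\theta+2\pi a/S_J$. Away from these points their product is $O(\epsilon^2)$. Dominated convergence near each common peak gives

$$\frac1\epsilon\int e^{\mathrm il\omega}\prod_{j\in J}\phi_\epsilon(S_j(\omega-\theta))\longrightarrow C_J\,e^{\mathrm il\theta}\,1_{S_J\mid l},\tag{B.4}$$

where

$$C_J=\frac{S_J}{2\pi}\int_{-\infty}^\infty\prod_{j\in J}\frac2{1+S_j^2x^2}\,dx>0,\qquad C_{\{j\}}=1 .$$

**Proof of Theorem 2(b).** Put $E=\gcd(S_b,S_c)$, so that $E\in L_a$. By (B.1), we may assume $a<b<c$.

Take $p_j^\epsilon=x_j\phi_\epsilon$ for $j=b,c$, where $|x_b|=|x_c|=t$ is small and the signs are chosen below. Take $p_j^\epsilon=0$ for all other $j$. By (B.4),

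$$\mu(l)=x_b1_{S_b\mid l}+x_c1_{S_c\mid l}+M1_{E\mid l},\qquad M=C_{\{b,c\}}x_bx_c .$$

For $j\notin\{a,b,c\}$, let $w_j$ be a cosine polynomial of degree at most $d_j$. It enters (B.3) only on $L_j$, so it can be chosen last to satisfy those equations.

*Step 1 (component $a$).* Let $l_0$ be the largest multiple of $E$ in $L_a$, and let $0<\lambda<1$. For the positive multiples $l$ of $S_a$, prescribe

$$\gamma_{l/S_a}(w_a)=-M\,1_{E\mid l}\,\lambda^{\max(l-l_0,0)/E}.$$

This is of the form (B.2) with $W=1-\lambda z^{E/S_a}$, and it solves (B.3) on $L_a$.

Put $h(l)=1-\lambda^{(l-l_0)/E}$ and $u_j(k)=x_j+\gamma_k(w_j)$. The equations on $L_b$ and $L_c$ become $u_j(k)=-Ms_j(k)$ for $k\le d_j$, where

$$s_b(k)=h(kS_b),\qquad s_c(k)=h(kS_c)+1_{S_b\mid kS_c}\,u_b(kS_c/S_b)/M .$$

*Step 2 (components $b$ and $c$).* For $j=b$ and then $j=c$, these equations prescribe $\gamma_k(w_j)=-x_j-Ms_j(k)$ for $k\le d_j$. Continue this sequence geometrically, with the ratio $\kappa_j$ of its last two terms. Its generating function is a polynomial of degree at most $d_j-1$ divided by $1-\kappa_jz$. If $|\kappa_j|<1$, it defines a function $w_j$ that is adjustable with order $d_j-1$.

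As $t\to0$,

$$\kappa_j=1+\frac M{x_j}\{\Delta_j+o(1)\},\qquad\Delta_j=\lim_{t\to0}\{s_j(d_j)-s_j(d_j-1)\},$$

provided that $s_j$ converges. This is clear for $j=b$, and $\Delta_b>0$.

Beyond $d_b$, each successive difference of $u_b$ is $\kappa_b$ times the previous one, and $\kappa_b\to1$. Therefore

$$-u_b(k)/M\to h(d_bS_b)+(k-d_b)\Delta_b\qquad(k>d_b).$$

So $s_c$ also converges, and $\Delta_c$ is a polynomial in $\lambda$ that does not depend on the signs of $x_b$ and $x_c$. Since $d_bS_b<d_cS_c$, its leading term is $-\lambda^{(d_cS_c-l_0)/E}$. Fix $\lambda$ with $\Delta_c\neq0$.

*Conclusion.* Give $x_c$ the sign of $-\Delta_b$, and give $x_b$ the sign of $-\Delta_c$. For small $t$, both $\kappa_j$ lie in $(0,1)$, so Lemma B applies.

The resulting $g$ is not constant: as $\epsilon\to0$, we have $\gamma_0(g)\to1$, while $g(0)\to(1+2x_b)(1+2x_c)\ne1$. Taking first $t$ and then $\epsilon$ small makes $g$ arbitrarily close to 1. ∎

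### B.3 Proof of Theorem 2(c)

*Step 1 (reduction).* While at least two indices remain, remove, if possible, an index $i$ such that $L_i$ contains no multiple of the gcd of the other remaining periods. Since the periods are not telescopic, this process stops at a set $I$ with $|I|\ge2$.

Put $g_j=1$ for $j\notin I$. Then $\rho_l=\pi_l=0$ unless $S_I\mid l$, and this covers all lags of the removed components. We may therefore assume that $I=\{1,\dots,r\}$, so that

$$\text{every }L_i\text{ contains a multiple of }S_{I\setminus\{i\}}.\tag{B.5}$$

*Step 2 (choice of the peaks).* Choose real numbers $\theta_1,\dots,\theta_r$ with two properties:

- **(F1)** The numbers $2\pi,\theta_1,\dots,\theta_r$ are linearly independent over $\mathbb Q$.
- **(F2)** For each $i$, no nontrivial combination of the $8r$ sequences $k^ae^{\pm\mathrm ikS_i\theta_\nu}$, with $0\le a\le3$ and $1\le\nu\le r$, vanishes at $8r$ integers $k\in[1,d_i]$.

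Property (F2) requires finitely many determinants, which are entire functions of $\theta$, to be nonzero. They are nonzero when the $\mathrm i\theta_\nu$ are distinct positive numbers. Indeed, a nonzero sum $\sum_j R_j(x)e^{c_jx}$, with distinct real $c_j$ and real polynomials $R_j$ of degree at most 3, has fewer real zeros than four times its number of terms (Pólya and Szegő, 1976, Part V, Problem 75). Hence almost every real $\theta$ has both properties.

Choose exponents $\alpha_{j\nu}\in(1,2)$ that are linearly independent over $\mathbb Q$. For small $t>0$, put $x_{j\nu}=t^{\alpha_{j\nu}}$ and $x_{J\nu}=\prod_{j\in J}x_{j\nu}$, and take

$$p_j^\epsilon(\omega)=\sum_{\nu\ne j}x_{j\nu}\{\phi_\epsilon(\omega-S_j\theta_\nu)+\phi_\epsilon(\omega+S_j\theta_\nu)\}.$$

Thus every factor except the $\nu$-th has a peak at the frequency $\theta_\nu$. Each $p_j^\epsilon$ has order at most $q=2(r-1)$. By (F1), peaks belonging to different points $\pm\theta_\nu$ never coincide. So (B.4) gives

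$$\mu(l)=2\sum_\nu\cos(l\theta_\nu)\sum_{\emptyset\ne J\subset I\setminus\{\nu\}}C_J\,x_{J\nu}\,1_{S_J\mid l}.$$

From now on, $J$ ranges over the subsets of $I\setminus\{\nu\}$ with at least two elements. Define

$$f_{J\nu}(l)=1_{S_J\mid l}-\sum_{j\neq\nu}a_{J\nu j}\,1_{S_j\mid l},$$

where the constants $a_{J\nu j}$ are determined by the conditions $f_{J\nu}(S_j)=0$ for all $j\ne\nu$. When the periods are ordered by size, this system is triangular with unit diagonal. Put

$$\beta_{j\nu}=x_{j\nu}+\sum_JC_Jx_{J\nu}a_{J\nu j},\qquad u_j(k)=\gamma_k(w_j)+2\sum_{\nu\ne j}\beta_{j\nu}\cos(kS_j\theta_\nu).$$

Then $\beta_{j\nu}/x_{j\nu}\to1$ as $t\to0$. By (B.1), equation (B.3) on $L_i$ becomes $u_i(k)=y_i(k)$ for $k\le d_i$, where

$$y_i(k)=-2\sum_{\nu,J}C_Jx_{J\nu}\cos(kS_i\theta_\nu)f_{J\nu}(kS_i)\;-\sum_{j<i:\,S_j\mid kS_i}u_j(kS_i/S_j).\tag{B.6}$$

Let

$$Z_i=\{e^{\pm\mathrm iS_i\theta_\nu}:\nu\ne i\},\qquad A_i(z)=\prod_{\zeta\in Z_i}(1-z/\zeta).$$

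Let $\mathcal B_i\subset\mathbb R^{d_i}$ be the space of real vectors that are combinations of the sequences $k^a\zeta^{-k}$, with $a\le3$ and $\zeta\in Z_i$. Equivalently, $v\in\mathcal B_i$ means that $[z^k](A_i^4v)=0$ for $4q<k\le d_i$.

Call a $t$-dependent vector in $\mathbb R^{d_i}$ *regular* if it equals $t^\alpha\{v+o(1)\}$ with $\alpha>2$ and $v\notin\mathcal B_i$.

*Step 3 (the first sum in (B.6)).* We claim that this sum is either zero or regular, and that it is regular if no other period divides a lag of $L_i$.

The sum combines the vectors $v(k)=\cos(kS_i\theta_\nu)f_{J\nu}(kS_i)$ with distinct powers of $t$, all with exponent above 2. For the first assertion, it is enough to show that $v\in\mathcal B_i$ implies $v=0$.

The function $k\mapsto f_{J\nu}(kS_i)$ is a combination of at most $r$ indicators $1_{e\mid k}$. It therefore equals $f_{J\nu}(S_i)$ at all but at most $r$ primes, and so at no fewer than $8r$ primes $k\le d_i$. If $v\in\mathcal B_i$, property (F2) shows that the expansion of $v$ is exactly $f_{J\nu}(S_i)\cos(kS_i\theta_\nu)$. For $\nu\neq i$ the coefficient is zero by construction. For $\nu=i$ it is zero because this frequency does not occur in $\mathcal B_i$.

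Now suppose that no other period divides a lag of $L_i$. Take $\nu=i$ and $J=I\setminus\{i\}$. By (B.5), $|J|\ge2$, and $f_{Ji}(l)$, which equals $1_{S_J\mid l}$ on $L_i$, is not identically zero there. By (F1) the cosine never vanishes. So this $v$ is nonzero, and the sum is regular.

*Step 4 (solving for one component).* Suppose that $y_i=t^\alpha\{v+o(1)\}$ is regular. We construct $w_i$, dropping the index $i$. Write $\beta_\zeta=\beta_{i\nu}$ for $\zeta=e^{\pm\mathrm iS_i\theta_\nu}$, and put $A_\zeta=A/(1-z/\zeta)$.

Since $v\notin\mathcal B$, we can choose either $V=1$ or $V=1+z^j/2$, with $1\le j<d-4q$, so that

$$c:=[z^d](A^4Vv)\neq0 .$$

For each $\zeta\in Z$, the quantity

$$c_\zeta=[z^d]\{A_\zeta A^3(1-\lambda z)Vv\}$$

is affine in $\lambda$ and equals $c$ at $\lambda=1/\zeta$. So all the $c_\zeta$ are nonzero for all but finitely many $\lambda\in(0,1)$. For such a $\lambda$, put

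$$W_\delta(z)=(1-\lambda z)V(z)\prod_{\zeta\in Z}\Big(1-\frac z{\zeta(1+\delta_\zeta)}\Big)^3,\qquad\delta_{\bar\zeta}=\overline{\delta_\zeta}.$$

This real polynomial has degree at most $d-q$, and it is stable if $\mathrm{Re}\,\delta_\zeta>0$ for all $\zeta$.

For $y\in\mathbb R^d$, let $\sigma_k=y_k-\sum_\zeta\beta_\zeta\zeta^{-k}$ for $k\le d$, and put

$$w=2\,\mathrm{Re}\,\frac{T_{d-q}(W_\delta\sigma)}{W_\delta}(e^{\mathrm i\omega}).$$

When $W_\delta$ is stable, $w$ has order at most $d-q$. It satisfies $\gamma_k(w)=\sigma_k$ for all $k\le d$ exactly when $[z^k](W_\delta\sigma)=0$ for $d-q<k\le d$.

The $A_\zeta$ form a basis of the polynomials of degree below $q$. The last condition is thus equivalent to $[z^d](A_\zeta W_\delta\sigma)=0$ for all $\zeta$. Since $A_\zeta W_\delta$ has degree below $d$ and vanishes on $Z\setminus\{\zeta\}$, this reads

$$\beta_\zeta\,\zeta^{-d}A_\zeta(\zeta)\,W_\delta(\zeta)=[z^d](A_\zeta W_\delta\,y)\qquad(\zeta\in Z).\tag{B.7}$$

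Here $W_\delta(\zeta)$ is $\delta_\zeta^3$ times a smooth function that is nonzero at $\delta=0$. Substitute $\delta_\zeta=\kappa_\zeta\eta_\zeta$, where $\kappa_\zeta=(t^\alpha/\beta_\zeta)^{1/3}$ is positive and tends to zero. Then (B.7) takes the form

$$\eta_\zeta^3=H_\zeta(\kappa\eta,\;t^{-\alpha}y),$$

where $H_\zeta$ is smooth and $H_\zeta(0,v)$ is a nonzero multiple of $c_\zeta$. By conjugation, it suffices to solve the equations with $\mathrm{Im}\,\zeta>0$.

Every nonzero complex number has a cube root with positive real part. Start from these roots at $\kappa=0$. The implicit function theorem gives a solution with $\mathrm{Re}\,\eta_\zeta>0$ that depends continuously on $(\kappa,t^{-\alpha}y)$ near $(0,v)$. For small $t$, we thus obtain a function $w_i$ that is adjustable with order $d-q$ and satisfies $u_i(k)=y_i(k)$ for $k\le d$.

We also need the later values of $u_i$. Its generating function is a polynomial of degree at most $d$ divided by $AW_\delta$, so it equals $T_d(AW_\delta y_i)/(AW_\delta)$. Put $G=A^4V$. As $t\to0$, coefficientwise,

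$$t^{-\alpha}u_i\longrightarrow U=\frac{T_d\{(1-\lambda z)Gv\}}{(1-\lambda z)G}=\frac{T_d(Gv)}G+\frac{c\,\lambda z^{d+1}}{(1-\lambda z)G}.$$

In particular, for $k>d$, the coefficient $U_k$ is a polynomial in $\lambda$ of degree exactly $k-d$.

*Step 5 (induction over the components).* We construct $w_1,w_2,\dots$ in turn. For an index $i'$ not yet treated, its *current sum* is (B.6) with the second sum restricted to the components already constructed. We maintain the following property:

> Each current sum is zero or regular. It is regular if the period of some constructed component divides a lag of $L_{i'}$.

By Step 3, this holds at the start. When $i$ is reached, $y_i$ is regular. This follows from the property if another period divides a lag of $L_i$, and from Step 3 otherwise. So Step 4 applies, and it remains to choose its $\lambda$.

Let $i'>i$, and suppose that $S_i$ divides a lag of $L_{i'}$. The new term in the current sum of $i'$ is $t^\alpha\{R(\lambda)+o(1)\}$. By (B.1), the entries of $R(\lambda)$ are zeros and values $-U_k$ with distinct $k>d_i$. The leading coefficient of $R$ as a polynomial in $\lambda$ is therefore a nonzero multiple of a coordinate vector. By (F2), it does not lie in $\mathcal B_{i'}$.

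Consequently, for any fixed $v'$, we have $v'+R(\lambda)\notin\mathcal B_{i'}$ for all but finitely many $\lambda$. Apply this with $v'=0$, and also with $v'$ equal to the leading vector of the current sum if that sum is nonzero. Whichever power of $t$ dominates, the new current sum is regular. Only finitely many values of $\lambda$ are excluded in all, so the induction continues.

*Conclusion.* Fix $t$ small. The functions $w_j$ solve (B.3), and Lemma B applies. As $\epsilon\to0$, we have $\gamma_0(g)\to1$, while $g(\theta_1)\to\prod_{j\neq1}(1+2x_{j1})>1$. So $g$ is a blind spot. Taking first $t$ and then $\epsilon$ small makes it arbitrarily close to 1. ∎

### B.4 Proof of Theorem 4

The periods $(S_1,S_2)=(5,8)$ are telescopic for $\mathbf d=(3,3)$, so G-LB has no blind spot. For G-M we use the quadratic term in (A.0).

*Step 1 (the family of spectra).* Let $\epsilon=\tau^3$, with $\tau\downarrow0$. For $a=0,1,2$, let $\psi_a$ have the Fourier coefficients $\epsilon(\epsilon|k|)^ae^{-\epsilon|k|}$, $k\in\mathbb Z$. By Poisson summation,

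$$\psi_a(\omega)=2\,a!\sum_{j\in\mathbb Z}\mathrm{Re}\,\{1+\mathrm i(\omega+2\pi j)/\epsilon\}^{-a-1}.$$

Hence $|\psi_a(\omega)|\le C\epsilon^2/(\epsilon^2+\omega^2)$ on $[-\pi,\pi]$. Take

$$g_i=1+p_i,\qquad p_i=x_i\psi_0+y_i\psi_1+\tau v_i\psi_2\qquad(i=1,2).$$

Each $g_i$ has order at most 3. The quantity

$$M=\frac1\epsilon\int p_1(5\omega)p_2(8\omega)=\frac1\epsilon\sum_{j\in\mathbb Z}\gamma_{8j}(p_1)\gamma_{5j}(p_2)$$

is bilinear in the vectors $(x_i,y_i,\tau v_i)$. Its coefficients are Riemann sums with positive limits.

For $(\xi_i,\eta_i,v_i)_{i=1,2}$ in a compact set, define $x_i$ and $y_i$ by

$$x_i=-M+\epsilon^2\tau\xi_i,\qquad y_i=x_i+\epsilon\tau\eta_i .$$

For a large constant $C$, these equations define a contraction of the square $|x_i|\le C\tau^2$, with Lipschitz constant $O(\tau)$. They thus have a solution that is continuous in $(\xi,\eta,v)$. For this solution, $M=\tau^2\{cv_1v_2+o(1)\}$ with a constant $c>0$. Moreover $p_i=O(\tau)$, so $g_i>0$ and $\gamma_0(g)\to1$.

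*Step 2 (the autocorrelations).* For fixed $k\geq 1$, a Taylor expansion gives

$$\gamma_k(p_i)=-\epsilon M+\epsilon^3\tau\{\xi_i+\eta_ik+v_ik^2+o(1)\}.$$

The only common peak of $p_1(5\omega)$ and $p_2(8\omega)$ is at 0. The bound on $\psi_a$ therefore gives, for fixed $l$,

$$\int|p_1(5\omega)p_2(8\omega)|\,(1-\cos l\omega)=O(\epsilon^3\tau^2).$$

So this product contributes $\epsilon M+O(\epsilon^3\tau^2)$ to $\gamma_l(g)$. For $1\le l\le24$, it follows that

$$\rho_l=\begin{cases}\tau^{10}\{\xi_i+\eta_ik+v_ik^2+o(1)\}&\text{if } l=kS_i,\\[2pt] \tau^5\{cv_1v_2+o(1)\}&\text{if }5\nmid l\text{ and }8\nmid l .\end{cases}$$

*Step 3 (the partial autocorrelations).* Let $R(l)$ count the integers $0<j<l$ such that neither $j$ nor $l-j$ is divisible by 5 or by 8. Its values at $5,10,15$ are $4,6,10$, and its values at $8,16,24$ are $5,8,13$. Thus, for $k=1,2,3$,

$$R(5k)=k^2-k+4,\qquad R(8k)=k^2+4 .$$

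Put $X=c^2v_1^2v_2^2$. By (A.0), uniformly on the compact set,

$$\tau^{-10}\pi_{kS_i}\longrightarrow\xi_i+\eta_ik+v_ik^2-X\,R(kS_i)\qquad(k=1,2,3).$$

*Conclusion.* The six limits vanish exactly when

$$v_1=v_2=X,\qquad\xi_1=\xi_2=4X,\qquad\eta_1=-X,\qquad\eta_2=0 .$$

These equations have a solution with $v_1=v_2=c^{-2/3}$. It is nondegenerate, because the Jacobian determinant of $(v_1-X,\,v_2-X)$ with respect to $(v_1,v_2)$ equals $-3$ there.

By Brouwer's theorem, for small $\tau$ there is a nearby parameter value at which all six partial autocorrelations vanish. At this value $\rho_1\ne0$, so $g$ is a blind spot of G-M. ∎
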